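# Higher Rates and Capacity Results for Quantum $X$-Secure $B$-Byzantine $T$-Colluding Private Information Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study private retrieval of one of $K$ messages from $N$ entangled servers, with $X$-secure storage, $T$ colluding servers and $B\ge1$ Byzantine servers. For $N>X+T+2B$, we give a zero-error scheme whose rate is never below that of Nomeir, Aytekin and Ulukus. It is strictly higher, for every $K$, when $X+T>N/2$ or $X+T\le 2B$. If the error probability only has to vanish, and the Byzantine servers do not see the honest servers' storage, then $2B$ can be replaced by $B$ whenever $N>\max\{2B,X+T+B\}$. This raises the rate in every regime. We also prove a converse for arbitrary one-round quantum schemes. In both error models it determines the capacity for $T=1$, for $X=0$ except possibly when $3\le K\le 2B$, and for all $X,T$ as $K\to\infty$.

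## I. Introduction

In private information retrieval (PIR) [1], a user downloads one of $K$ messages from $N$ servers while hiding which one. Sun and Jafar found the capacity without collusion [2] and with $T$ colluding servers [3]. Banawan and Ulukus [4] added $B$ Byzantine servers and obtained the zero-error capacity

$$C_{\rm cl}=\frac{N-2B}{N}\Bigg(\sum_{i=0}^{K-1}\Big(\frac{T}{N-2B}\Big)^i\Bigg)^{-1}.$$

For storage that is secure against $X$ servers, cross subspace alignment (CSA) [5] gives the rate $1-\frac{X+T+2B}{N}$ [6].

In quantum PIR [7], [8], the servers share entanglement and answer with quantum systems. Building on the $N$-sum box [9], Nomeir, Aytekin and Ulukus [10] treated the $X$-secure, $B$-Byzantine, $T$-colluding problem (QXBTPIR). Their three regimes can be written as

$$R_0=\begin{cases}2\left(1-\frac{X+T+2B}{N}\right),& X+T\ge N/2,\\[2pt] \max\left\{1-\frac{4B}{N},\,1-\frac{X+T+2B}{N}\right\},& X+T<N/2.\end{cases}\tag{1}$$

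Lu and Jafar [11] independently developed a scheme that covers this setting and extends it to coded storage and unresponsive servers. Symmetric privacy and eavesdroppers are added in [12]. To our knowledge, the best rates known for QXBTPIR are (1) and, when $X=0$, $C_{\rm cl}$.

In this paper, we improve these rates and prove a converse. Entanglement removes part of the interference, and side information cancels the rest. With Byzantine servers the two tools compete, and it can pay to entangle only some of the answers. For $X=0$ and $T>N/2$, we determine exactly when entanglement increases the zero-error capacity. Two cases remain open for finite $K$: most parameters with $X\ge1$ and $T\ge2$, and a short range of $K$ when $X=0$.

Several ingredients come from earlier work. The layered sums follow [2], [3] (see also [13]), the queries have the CSA form of [5], [6], and the quantum encoding is that of [8], [9], [11]. The converse combines the recursions of [3], [5] with weak monotonicity, which Yao and Jafar [14] used for summation with erasures. Selecting from a list by hashing appears in classical PIR in [15] and in quantum coding in [16]. Our tag is the one from [17].

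## II. Problem Formulation

Let $K\ge2$, $T\ge1$, $X\ge0$ and $B\ge1$. The messages $W_1,\dots,W_K$ are independent and uniform on $\mathbb F_q^L$. Logarithms are to base $q$, and $H$ denotes von Neumann entropy. Server $n$ stores classical data $S_n$, with

$$I(W_{[K]};S_{\mathcal X})=0,\qquad |\mathcal X|\le X.$$

To retrieve $W_\theta$, the user sends a classical query $Q_n^{[\theta]}$ to server $n$. We write $Q^{[\theta]}$ for all the queries together with the user's private randomness. It is independent of the messages and the storage. Privacy requires that the law of $Q^{[\theta]}_{\mathcal T}$ not depend on $\theta$ when $|\mathcal T|\le T$.

The servers hold finite-dimensional systems $\mathcal A^0_1,\dots,\mathcal A^0_N$ in a fixed joint state, independent of all classical variables. The user holds no part of this state. An honest server applies a quantum channel $\mathcal A_n^0\to\mathcal A_n$ determined by $(S_n,Q_n^{[\theta]})$ and sends $\mathcal A_n$. The dimension of $\mathcal A_n$ may depend on the query. The rate is

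$$R_Q=\frac{L}{Nd},\qquad d=\frac1N\sum_{n=1}^N\mathbb E\log\dim\mathcal A_n .$$

A fixed but unknown set $\mathcal B$ of at most $B$ servers is Byzantine. These servers apply an arbitrary joint channel with the same output systems. The channel may depend on $\theta$, on all messages, and on their own storage and queries. This includes the single-qudit attacks of [10].

We consider two error models, and in each we write $C$ for the supremum of achievable rates.

* **Zero error**, as in [10]. The user always decodes $W_\theta$ correctly. Here we set $E=2B$.
* **Vanishing error.** The error probability $p_e$, maximized over $\theta$, $\mathcal B$ and the attack, tends to zero as $L\to\infty$. Here we assume $N>2B$ and set $E=B$.

In both models define

$$P=X+T,\qquad w=N-E-P,\qquad v=2P-N,\qquad \epsilon(\tau)=\frac{w}{(1+w/\tau)^K-1}.$$

**Throughout, we assume $w\ge1$.** For $\tau>0$ we have $0<\epsilon(\tau)\le\tau/K$, and $\epsilon(\tau)/\tau$ increases with $\tau$. For zero error, $NR_0$ equals $2w$ if $v\ge0$, and $\max\{w,N-2E\}$ otherwise. If also $X=0$, then $NC_{\rm cl}=w+\epsilon(T)$.

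## III. Main Results

For $X=0$, $v\ge1$ and $0\le i\le K$, let

$$\Phi_i=2w+w\,\frac{1-\sum_{j=1}^{i}\binom Kj x_j}{\sum_{j=1}^{K}\binom Kj x_j},\qquad x_j=\Big(\frac wT\Big)^{\min\{i,j\}}\Big(\frac wv\Big)^{(j-i)^+}.\tag{2}$$

In particular, $\Phi_0=2w+\epsilon(v)$ and $\Phi_K=w+\epsilon(T)$.

**Theorem 1.** *In both error models, the following rates are achievable:*

$$NR_Q=\begin{cases}
2w+\min\{v,2\}\,\epsilon(1), & X\ge1,\ v\ge1,\\
\max\{w+\epsilon(1),\,N-2E\}, & X\ge1,\ v\le0,\\
\max_{0\le i\le K}\Phi_i, & X=0,\ v\ge1,\\
\max\{w+\epsilon(T),\,N-2E\}, & X=0,\ v\le0.
\end{cases}$$

**Theorem 2.** *In both error models, the capacity satisfies the following bounds.*

*(a) If $v\le0$, then $NC\le\max\{w+\epsilon(T),\,N-2E\}$.*

*(b) If $v\ge1$, then $NC\le\max\{w+\epsilon(T),\ 2w+\min\{v/T,2\}\,\epsilon(T)\}$.*

*(c) If $1\le v\le T$ and $(K-1)w\ge E-X$, then $NC\le 2w+\epsilon(v)$.*

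*(d) If $X=0$, $K=2$, $v\ge1$, $w<E$ and $\big(\frac{T}{N-E}\big)^2<\frac TN$, then $NC\le 2w+\frac{v(T-2w)}{2v+w}$.*

**Corollary 1.** *The rate in Theorem 1 is the capacity in each of the following cases.*

1. *$T=1$.*
2. *$X=0$, unless $T>N/2$, $\ 3\le K<1+E/w$ and $\big(\frac T{N-E}\big)^K<\frac TN$ all hold.*
3. *$v\le0$ and $P-E\ge\epsilon(T)$. In particular, this covers $v\le 0$ with $X\ge E$.*
4. *$v=1$ and $(K-1)w\ge E-X$.*

*For all $X$ and $T$, as $K\to\infty$, $NC$ tends to $2w$ if $v\ge1$, and to $\max\{w,N-2E\}$ if $v\le0$.*

The exception in case 2 forces $3\le K\le E$. It never occurs if $B=1$ or if $N\ge T+3E/2$.

**Corollary 2.** *For zero error, $X=0$ and $T>N/2$, we have $C>C_{\rm cl}$ if and only if $\big(\frac{T}{N-2B}\big)^K<\frac TN$.*

**Remark 1.** With zero error, Theorem 1 is never below (1). It is strictly above (1) when $X+T>N/2$, and when $X+T\le2B$, which includes the third regime of [10]. This gain decays exponentially in $K$, and Theorem 2 shows that it must. With vanishing error, Theorem 1 exceeds (1) in every regime, by a margin that persists as $K\to\infty$.

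**Remark 2.** For $(N,X,T,B,K)=(8,4,1,1,2)$, the rate (1) is $1/4$. The capacity is $1/3$ with zero error and $9/16$ with vanishing error.

For $(15,0,8,2,2)$ and zero error, (1) gives $30/75$. Entangling all answers in our scheme gives $\Phi_0/N=31/75$, and entangling none gives $C_{\rm cl}=121/285$. Both are below the capacity $\Phi_1/N=32/75$, which is attained by entangling only the answers that mix the two messages.

## IV. Achievable Scheme

The construction below is the same for both values of $E$. It proves Theorem 1 for zero error, and Section V completes the proof for vanishing error.

Take $q\ge N+w+T$ and distinct $\alpha_1,\dots,\alpha_N,f_1,\dots,f_{w+T}\in\mathbb F_q$. Let $\mathrm{RS}_m\subseteq\mathbb F_q^N$ consist of the evaluations at $\alpha_1,\dots,\alpha_N$ of polynomials of degree less than $m$.

Each message symbol is assigned a *home* $f_i$. It is encoded by an independent, uniformly random polynomial of degree at most $X$ whose value at the home is that symbol. Server $n$ stores the values at $\alpha_n$. This is Shamir sharing, so the storage is $X$-secure.

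The scheme is built from *blocks*. Each block uses its own sub-packet of every message and independent query randomness. Within a block, $s_k(x)$ denotes the column vector of polynomials for message $k$. If $X=0$, it is constant.

### A. Lines

A *line of type* $\tau$, where $-w<\tau\le T$, has $w+\tau$ *slots* and a set $J$ of participating messages. For each $k\in J$, the user places a row vector $g_{k,i}$ in slot $i$ and forms

$$q_k(x)=\sum_{i=1}^{w+\tau}\frac{g_{k,i}}{x-f_i}+z_k(x).$$

Here $z_k$ is a fresh, uniformly random vector polynomial of degree less than $T-\tau$. Server $n$ receives $(q_k(\alpha_n))_{k\in J}$ and computes $a_n=\sum_{k\in J}q_k(\alpha_n)s_k(\alpha_n)$. Then

$$a_n=\sum_{i=1}^{w+\tau}\frac{y_i}{\alpha_n-f_i}+p(\alpha_n),\qquad y_i=\sum_{k\in J}g_{k,i}\,s_k(f_i),\qquad \deg p<P-\tau.\tag{3}$$

We call $y_i$ the *value* of slot $i$. Let $\mathcal C_\tau$ be the code of all words of the form (3), with arbitrary $y_i$ and $p$.

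**Lemma 1.**

*(i) Any $N-E$ coordinates of a word of $\mathcal C_\tau$ determine the word and its slot values. Adding an element of $\mathrm{RS}_{P-\tau}$ does not change these values.*

*(ii) Fix a set $\mathcal T$ of $T$ servers. If $\tau\le0$, their queries for message $k$ are uniform, whatever the $g_{k,i}$. If $\tau\ge1$, there is a fixed $\tau\times(w+\tau)$ matrix $M_\tau$, any $\tau$ columns of which are independent, such that the law of these queries given the $g_{k,i}$ depends only on $M_\tau\,[g_{k,1};\dots;g_{k,w+\tau}]$.*

*Proof.* (i) Multiplying (3) by $\prod_i(\alpha_n-f_i)$ gives evaluations of a polynomial of degree less than $(w+\tau)+(P-\tau)=N-E$. This polynomial determines $p$ and the $y_i$. Adding an element of $\mathrm{RS}_{P-\tau}$ changes only $p$.

(ii) If $\tau\le0$, the values of $z_k$ on $\mathcal T$ are uniform. Otherwise, each coordinate of the queries is uniform on a coset of $\mathrm{RS}_{T-\tau}|_{\mathcal T}$, a subspace of codimension $\tau$. Let $M_\tau$ be the matrix of the map that sends $(c_i)_i$ to the coset of $\big(\sum_i c_i/(\alpha_n-f_i)\big)_{n\in\mathcal T}$. A dependence among $\tau$ columns would give a nonzero rational function with $T$ zeros and a numerator of degree less than $T$. ∎

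### B. Quantum transmission

A *round* uses one $q$-dimensional qudit per server.

**Lemma 2.** *A round can carry one line of any type, or two lines whose types satisfy $\tau+\tau'\le v$. For each line carried, the user obtains a word of its code with the correct slot values, plus an error supported on $\mathcal B$.*

*Proof.* Let $\mathsf X,\mathsf Z$ be the generalized Pauli operators over $\mathbb F_q$, and let $|\psi\rangle\propto\sum_{c\in\mathrm{RS}_m}|c\rangle$. The dual of $\mathrm{RS}_m$ is $\gamma\circ\mathrm{RS}_{N-m}$, where $\gamma_n=\prod_{n'\ne n}(\alpha_n-\alpha_{n'})^{-1}$ and $\circ$ is the entrywise product.

Up to a phase, the state $\mathsf X(a)\mathsf Z(\gamma\circ b)|\psi\rangle$ depends only on the cosets $a+\mathrm{RS}_m$ and $b+\mathrm{RS}_{N-m}$. Different cosets of $a$ give disjoint supports, and different cosets of $b$ give different characters of $\mathrm{RS}_m$. These $q^N$ states therefore form an orthonormal basis, and the user measures in it.

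For two lines with words $a$ and $b$, take $m=P-\tau$, so that $N-m\le P-\tau'$. The servers share $|\psi\rangle$, and server $n$ applies $\mathsf X(a_n)\mathsf Z(\gamma_nb_n)$. For one line, take $m=0$ and $b=0$.

The honest encoding is unitary, so an attack equals the honest encoding followed by an operation on the Byzantine qudits of all rounds. Each Kraus operator of this operation is a linear combination of Pauli operators supported on $\mathcal B$. Hence every outcome of positive probability consists of the honest cosets shifted by vectors supported on $\mathcal B$. The user takes any coset representatives, and Lemma 1(i) gives the claim. ∎

By Lemma 1(i), $\mathcal C_\tau$ has minimum distance at least $E+1$. When $E=2B$, the user therefore recovers all slot values without error.

### C. Blocks

A *plain block* is a single line of type $\tau\le0$ in which all messages participate. Each message contributes $w+\tau$ symbols, the $i$th having home $f_i$. The user sets $g_{\theta,i}$ to the $i$th unit vector and sets all other $g_{k,i}$ to zero. The slot values are the desired symbols, and privacy follows from Lemma 1(ii).

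A *layered block* is specified by types $\tau_1,\dots,\tau_K\in[T]$ and positive integers $x_0,\dots,x_K$ with

$$\tau_jx_j=wx_{j-1},\qquad j\in[K].\tag{4}$$

For each nonempty $J\subseteq[K]$, it has $x_{|J|}$ lines of type $\tau_{|J|}$ with participant set $J$. We call them $J$-lines, and we say that they lie in *layer* $|J|$. The total number of lines is $n_0=\sum_{j\ge1}\binom Kjx_j$.

**Lemma 3.** *Suppose that $X=0$, or that all $\tau_j=1$. Then a layered block retrieves $w(n_0+x_0)$ symbols of $W_\theta$ from its slot values, with perfect $T$-privacy.*

*Proof.* By (4), the lines containing a given message have

$$\ell=\sum_{j=1}^K\binom{K-1}{j-1}(w+\tau_j)x_j=w\sum_{j=0}^K\binom Kjx_j=w(n_0+x_0)$$

slots in total. Each message contributes $\ell$ symbols to the block. Put $r=\sum_{j}\binom{K-1}{j-1}\tau_jx_j$. We define a distribution $\mathcal G$ on $r\times\ell$ matrices.

* If $X=0$, then $\mathcal G$ is uniform on the matrices of rank $r$.
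* If $X\ge1$, then $\ell=(w+1)r$. Split each message into $w+1$ parts of length $r$, with part $i$ having home $f_i$. Let $\mathcal G$ be the law of $[G_1\ \cdots\ G_{w+1}]$, where the $G_i$ are independent, uniform, invertible $r\times r$ matrices.

In both cases, $\mathcal G$ is invariant under left multiplication by invertible matrices. The random choices below are independent across messages.

*Undesired messages.* Consider a nonempty $J$ with $\theta\notin J$, and let $j=|J|$. In each $J$-line, call slots $1,\dots,w$ *copies* and the other $\tau_j$ slots *fresh*. In each $(J\cup\{\theta\})$-line, call $\tau_{j+1}$ of the slots fresh and the others *empty*.

By (4), the copies in the $J$-lines can be matched one-to-one with the fresh slots of the $(J\cup\{\theta\})$-lines. Fix such a matching. If $X\ge1$, choose the fresh slots so that matched slots have the same index. This is possible because $x_{j+1}=wx_j$: each index $i\in[w]$ is made fresh in $x_j$ of the $(J\cup\{\theta\})$-lines.

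For $k\ne\theta$, the lines containing $k$ have exactly $r$ fresh slots. Fill them with the rows of a matrix $G^{(k)}\sim\mathcal G$. A copy receives the same vector as its match, and an empty slot receives zero.

*Desired message.* If $X=0$, fill the $\ell$ slots of the lines containing $\theta$ with the rows of a uniform invertible $\ell\times\ell$ matrix $G$. If $X\ge1$, draw $[G_1\ \cdots\ G_{w+1}]\sim\mathcal G$. In slot $i$ of the $e$th line containing $\theta$, put the vector that equals row $e$ of $G_i$ on part $i$ and is zero elsewhere.

*Decoding.* The undesired messages contribute nothing to a $\{\theta\}$-line or to an empty slot. In a fresh slot $i$ of a $(J\cup\{\theta\})$-line they contribute $\sum_{k\in J}g_{k,i}s_k(f_i)$. This is the value of the matched copy, because either $s_k$ is constant or the two slots have the same index. The user subtracts it.

What remains is $GW_\theta$ if $X=0$. If $X\ge1$, it is $G_i$ times part $i$ of $W_\theta$, for every $i$. In both cases the user decodes.

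*Privacy.* Fix $\mathcal T$ with $|\mathcal T|=T$. For each $k$, stack the matrices $M_\tau[g_{k,1};\dots;g_{k,w+\tau}]$ of all lines containing $k$ into an $r\times\ell$ matrix $V_k$. The $V_k$ are independent. By Lemma 1(ii), it suffices to show that $V_k\sim\mathcal G$ for all $k$ and $\theta$.

Let $k\ne\theta$. A $(J\cup\{\theta\})$-line contributes an invertible matrix times its fresh rows. A $J$-line contributes an invertible matrix times its fresh rows, plus a linear function of the fresh rows of the $(J\cup\{\theta\})$-lines. Thus $V_k=\Lambda G^{(k)}$ for a fixed matrix $\Lambda$ that, after reordering, is block triangular with invertible diagonal blocks. So $V_k\sim\mathcal G$.

Let $k=\theta$. If $X=0$, then $V_\theta$ is a fixed matrix of rank $r$ times $G$, so it is uniform among the matrices of rank $r$. If $X\ge1$, then $M_1=(\mu_1,\dots,\mu_{w+1})$ has nonzero entries, and $V_\theta=[\mu_1G_1\ \cdots\ \mu_{w+1}G_{w+1}]\sim\mathcal G$. ∎

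### D. Rates

The quantity $NR_Q$ is the number of desired symbols per round. If all layers have the same type $\tau$, then $n_0=x_0\big((1+w/\tau)^K-1\big)$, so the block yields $w+\epsilon(\tau)$ symbols per line. We combine blocks by Lemma 2 as follows.

* **One line per round.** A layered block gives $w+\epsilon(1)$. If $X=0$, type $T$ gives $w+\epsilon(T)$.
* **$v\le0$ and $P>E$.** Pair plain blocks of types $0$ and $v$, noting that $w+v=P-E\ge1$. This gives $2w+v=N-2E$, as in [10]. If $P\le E$, then $N-2E\le w$ and this option is not needed.
* **$X\ge1$ and $v\ge1$.** If $v=1$, pair each line of a type-1 layered block with a plain block of type $0$. If $v\ge2$, pair the lines of two type-1 layered blocks. This gives $2w+\min\{v,2\}\epsilon(1)$.
* **$X=0$ and $v\ge1$.** Here $v<T$. Give layers $j\le i$ type $T$ and send their lines alone. Give layers $j>i$ type $v$ and pair each of their lines with a plain block of type $0$. The $x_j$ of (2), scaled to integers, satisfy (4). In $n_0$ rounds the user retrieves
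$$w(n_0+x_0)+w\sum_{j>i}\binom Kjx_j\tag{5}$$
symbols, which is $\Phi_i$ per round.

This proves Theorem 1 for zero error. ∎

## V. Generalization to Vanishing Error

Now let $E=B$. Repeat the scheme of Section IV on independent sub-packets, so that $L\to\infty$. For every set $\mathcal H$ of $N-B$ servers, the user decodes a candidate $\hat W_{\mathcal H}$ from the coordinates in $\mathcal H$. By Lemmas 1 and 2, the candidate is correct if $\mathcal H\cap\mathcal B=\emptyset$. It remains to reject wrong candidates.

Let $\mathbb F$ be an extension of $\mathbb F_q$ with $L^2\le|\mathbb F|\le qL^2$. Choose $e\in\{L,L+1\}$ so that $e+2\ne0$ in $\mathbb F$. Following [17], define

$$\mathrm{tag}(\kappa,W)=\kappa^{e+2}+\sum_{i=1}^LW(i)\,\kappa^i .$$

For every $\mathcal H$ and $k$, draw an independent uniform key $\kappa\in\mathbb F$. Share the pair $(\kappa,\mathrm{tag}(\kappa,W_k))$ additively among the servers of $\mathcal H$, as part of their storage. Since $N-B>X$, the storage remains $X$-secure.

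Every server sends all of its shares in the computational basis. This does not depend on $\theta$ and costs $O(\log L)$ qudits, so neither privacy nor the limiting rate changes. The user adds the received shares for $(\mathcal H,\theta)$ to get a pair $(\hat\kappa,\hat t)$. It outputs the first candidate with $\mathrm{tag}(\hat\kappa,\hat W_{\mathcal H})=\hat t$. A set $\mathcal H$ of honest servers always passes this test.

Fix $\mathcal H$, and let $\kappa$ be the key for $(\mathcal H,\theta)$. Write $\hat\kappa=\kappa+\Delta$ and $\hat t=\mathrm{tag}(\kappa,W_\theta)+\Delta'$. Since $N-B>B$, the set $\mathcal H$ contains an honest server, so the Byzantine shares of this pair are uniform and independent of $\kappa$ and the messages. Neither the candidate nor the offsets involve the honest shares of this pair. Hence $(W_\theta,\hat W_{\mathcal H},\Delta,\Delta')$ is independent of $\kappa$.

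A wrong candidate passes only if $\kappa$ is a root of

$$\mathrm{tag}(x+\Delta,\hat W_{\mathcal H})-\mathrm{tag}(x,W_\theta)-\Delta'.$$

This polynomial has degree at most $e+1$ and is nonzero. Indeed, if $\Delta\neq0$, its coefficient of $x^{e+1}$ is $(e+2)\Delta$. If $\Delta=0$, it has a nonzero coefficient because $\hat W_{\mathcal H}\ne W_\theta$. Therefore $p_e\le\binom NB(L+2)/L^2\to0$, which completes the proof of Theorem 1. ∎

## VI. Converse

Fix an arbitrary scheme. Let $L'=L$ for zero error, and $L'=(1-p_e)L-1$ for vanishing error. It suffices to bound $L'/d$. All entropies below refer to honest encodings.

We use two standard facts [18]. Conditioning does not increase entropy (strong subadditivity). For disjoint systems $A,F,F'$, we have $H(A|F)+H(A|F')\ge0$ (weak monotonicity).

**Lemma 4.** *For every set $\mathcal M$ of $N-E$ servers, $H(W_\theta\mid\mathcal A_{\mathcal M},Q^{[\theta]})\le L-L'$.*

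*Proof.* For vanishing error, the $B$ servers outside $\mathcal M$ may send a fixed state, and Fano's inequality applies.

For zero error, split the complement of $\mathcal M$ into sets $\mathcal B_1,\mathcal B_2$ of size $B$. Fix the value of $Q^{[\theta]}$, and let $\varrho_a$ be the state of all answers given $W_\theta=a$. Let $U_1,U_2$ be products of single-server Weyl (generalized Pauli) operators on $\mathcal B_1,\mathcal B_2$, respectively.

For $a\ne a'$, the user must distinguish $U_1\varrho_aU_1^\dagger$ from $U_2\varrho_{a'}U_2^\dagger$ perfectly. Hence $\operatorname{tr}(\varrho_{a'}U\varrho_aU^\dagger)=0$ for every such product $U$ on $\mathcal B_1\cup\mathcal B_2$. Averaging over $U$ replaces those systems by the maximally mixed state. Thus the marginals of $\varrho_a$ and $\varrho_{a'}$ on $\mathcal M$ are orthogonal. ∎

### A. An entropy profile

Let $\pi$ be a uniformly random ordering of the servers. We give the user the storage and the *unencoded* quantum systems of the first $X$ servers, by setting

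$$Y_\pi=\big(\mathcal A^0_{\pi(1)},\dots,\mathcal A^0_{\pi(X)},\,S_{\pi(1)},\dots,S_{\pi(X)},\,Q^{[\theta]}\big).$$

By security, $Y_\pi$ is independent of $W_{[K]}$. For $J\subseteq[K]$ and $X<t\le N$, define

$$h^\theta(J,t)=\mathbb E_\pi\,H\big(\mathcal A_{\pi(t)}\mid \mathcal A_{\pi(X+1)},\dots,\mathcal A_{\pi(t-1)},\,Y_\pi,\,W_{[K]\setminus J}\big).$$

**Lemma 5.**

*(i) $|h^\theta(J,t)|\le d$. Also, $h^\theta(J,t)$ is nonincreasing in $t$ and nondecreasing in $J$.*

*(ii) For $t\le P$, $h^\theta(J,t)$ does not depend on $\theta$. We write $h_j(t)$ for its average over the sets $J$ of size $j$.*

*(iii) If $t,t'>X$ and $t+t'\le N+1$, then $h^\theta(\emptyset,t)+h^\theta(\emptyset,t')\ge0$.*

*(iv) For $X<t_0\le P$, the sequence $j\mapsto\sum_{t=X+1}^{t_0}h_j(t)$ is concave.*

*(v) If $\theta\in J$, then $\sum_{t=X+1}^{N-E}\big[h^\theta(J,t)-h^\theta(J\setminus\{\theta\},t)\big]\ge L'$.*

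*Proof.* (i) This follows from the dimension bound on conditional entropy, strong subadditivity, and the symmetry of $\pi$.

(ii) Given the queries, the state of the systems involved depends only on the queries to $\pi(X+1),\dots,\pi(t)$. There are at most $T$ of these, so their law does not depend on $\theta$.

(iii) Couple two uniform orderings so that $\pi(t)=\pi'(t')$ and the servers preceding this one in $\pi$ are disjoint from those preceding it in $\pi'$. Consider the state in which the first $X$ servers of each ordering have not encoded and all other servers have. Conditioning both entropies on all the storage can only decrease them. For each value of the classical variables, their sum is then nonnegative by weak monotonicity.

(iv) Let $A=(\mathcal A_{\pi(X+1)},\dots,\mathcal A_{\pi(t_0)})$. For $k\in J$, the chain rule gives

$$\sum_{t=X+1}^{t_0}\big[h^\theta(J,t)-h^\theta(J\setminus\{k\},t)\big]=L-\mathbb E_\pi H\big(W_k\mid A,Y_\pi,W_{[K]\setminus J}\big).\tag{6}$$

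The right side does not increase when $J$ grows. Averaging over $J$ and $k$ proves concavity.

(v) Identity (6) also holds for $t_0=N-E$. Take $k=\theta$. The answers of the first $X$ servers can be produced from $Y_\pi$, so data processing and Lemma 4 bound the last entropy by $L-L'$. ∎

Set $h_0(t)=d$ for $t\le X$, and define

$$\Gamma=\sum_{t=E+1}^{\min\{P,\,N-P\}}h_0(t),$$

where an empty sum is zero.

**Lemma 6.** *For every $j\in[K]$,*

$$L'\le\sum_{t=X+1}^{P}\big[h_j(t)-h_{j-1}(t)\big]+w\,h_j(P)+\Gamma.\tag{7}$$

*Proof.* Start from Lemma 5(v). By Lemma 5(i), each of the $w$ terms with $P<t\le N-E$ is at most $h^\theta(J,P)-h^\theta(\emptyset,t)$. We claim that

$$-\sum_{t=P+1}^{N-E}h^\theta(\emptyset,t)\le\Gamma.$$

The indices with $t\le N-P$, if there are any, form an interval whose endpoints add up to at most $N+1$. Reflecting this interval and applying Lemma 5(iii) shows that their values $h^\theta(\emptyset,t)$ have a nonnegative sum.

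For the remaining indices, $t'=N+1-t$ runs over the range of the sum defining $\Gamma$. We have $-h^\theta(\emptyset,t)\le h_0(t')$, by Lemma 5(iii) if $t'>X$ and by Lemma 5(i) otherwise. This proves the claim. Averaging over the pairs $(J,\theta)$ with $\theta\in J$ and $|J|=j$ gives (7). ∎

### B. Proof of Theorem 2

For $\tau>0$, put $\rho=\tau/(\tau+w)$ and $\lambda_j=\rho^{K-j}(1-\rho)/(1-\rho^K)$. These weights increase with $j$ and sum to one over $j\in[K]$. For any sequence $\eta_0,\dots,\eta_K$, telescoping gives

$$\sum_{j=1}^K\lambda_j\big[\tau(\eta_j-\eta_{j-1})+w\eta_j\big]=(w+\epsilon(\tau))\,\eta_K-\epsilon(\tau)\,\eta_0.\tag{8}$$

Now let $\eta_j=\frac1T\sum_{t=X+1}^Ph_j(t)$, so that $h_j(P)\le\eta_j\le d$. Combining (7) and (8) with $\tau=T$ gives

$$L'\le(w+\epsilon(T))\,d-\epsilon(T)\,\eta_0+\Gamma.\tag{9}$$

**Case $v\le0$.** Lemma 5(iii) with $t=t'$ gives $h_0(t)\ge0$ for $t\le P$. Hence $0\le\eta_0\le d$.

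If $E\ge X$, monotonicity in $t$ gives $\Gamma\le(P-E)^+\eta_0$. The resulting bound in (9) is affine in $\eta_0$. Its endpoint values are $(w+\epsilon(T))d$ and $(w+(P-E)^+)d$.

If $E<X$, then $\Gamma=(X-E)d+T\eta_0$. Since $\epsilon(T)\le T$, the bound is largest at $\eta_0=d$, where it equals $(w+P-E)d$.

As $w+P-E=N-2E$, this proves (a).

**Case $v\ge T$.** Here $N-P\le X$, so $\Gamma=wd$. If $v<2T$, the values $h_0(t)$ with $X<t\le N-X$ have a nonnegative sum by Lemma 5(iii), and $v-T$ indices of $(X,P]$ remain. Every value is at least $-d$. Hence, for all $v\ge T$,

$$\eta_0\ge-\min\{v/T-1,\,1\}\,d.$$

Substituting in (9) gives $L'\le\big(2w+\min\{v/T,2\}\epsilon(T)\big)d$. This proves (b) in this case, and (c) for $v=T$.

**Case $1\le v<T$.** Let $u=T-v=w+E-X$, and define

$$\beta_j=\frac1u\sum_{t=X+1}^{N-P}h_j(t),\qquad \sigma_j=\frac1v\sum_{t=N-P+1}^{P}h_j(t).$$

By Lemma 5, we have $h_j(P)\le\sigma_j\le\beta_j\le d$ and $\sigma_0\ge0$, and $\beta_j$ is concave in $j$. Inequality (7) implies

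$$L'\le u(\beta_j-\beta_{j-1})+v(\sigma_j-\sigma_{j-1})+w\sigma_j+\Gamma.\tag{10}$$

The sum $\Gamma$ has $w$ terms. Its last $\min\{u,w\}$ terms are the smallest of those averaged in $\beta_0$, and any others equal $d$. Thus

$$\Gamma\le wd-\min\{u,w\}\,(d-\beta_0).\tag{11}$$

Suppose first that $(K-1)w\ge E-X$, that is, $Kw\ge u$. Average (10) with the weights for $\tau=v$. The weights increase and the increments of $\beta_j$ do not, so Chebyshev's sum inequality gives

$$\sum_j\lambda_j(\beta_j-\beta_{j-1})\le\frac{d-\beta_0}{K}.$$

Together with (8) and (11), this yields

$$L'\le(2w+\epsilon(v))\,d+\Big(\frac uK-\min\{u,w\}\Big)(d-\beta_0)\le(2w+\epsilon(v))\,d.$$

This proves (c). It also gives (b), because $\epsilon(v)\le(v/T)\epsilon(T)$.

Suppose instead that $Kw<u$. Then $\Gamma\le w\beta_0$ and $\eta_0\ge u\beta_0/T$. The resulting bound in (9) is affine in $\beta_0\in[0,d]$. Its endpoint values are $(w+\epsilon(T))d$ and $(2w+(v/T)\epsilon(T))d$. This completes (b).

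**Part (d).** Here $1\le v<T$ and $u=w+E>2w$, so $\Gamma\le w\beta_0$. Put $\xi=(T-2w)/(2v+w)>0$. Since $N=T+u$ and $N-E=T+w$, the last hypothesis of (d) is equivalent to $u\xi<w$. In particular, $\xi<1/2$.

Add $\xi$ times (10) for $j=1$ to $1-\xi$ times (10) for $j=2$. The coefficient of $\sigma_1$ is $u-2w>0$. Using $\sigma_0\ge0$ and $\sigma_j\le\beta_j$, we obtain

$$L'\le(1-\xi)(T+w)\beta_2+(w-u\xi)(\beta_0-2\beta_1).$$

Concavity gives $\beta_0-2\beta_1\le-\beta_2$. Hence $L'\le(2w+v\xi)\beta_2\le(2w+v\xi)d$, which is (d). ∎

### C. Proofs of the corollaries

Cases 1 and 3 of Corollary 1 follow by comparing Theorem 1 with Theorem 2(a) and (b). Case 4 follows from (c). The limit follows from (a) and (b), since $\epsilon(\tau)\to0$ as $K\to\infty$.

For case 2, part (a) settles $v\le0$. Let $v\ge1$. Since $T-v=N-T$,

$$w+\epsilon(T)\ge2w+\frac vT\,\epsilon(T)\iff\Big(\frac T{N-E}\Big)^K\ge\frac TN.\tag{12}$$

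If (12) holds, then (b) gives $NC=\Phi_K$. If $K\ge1+E/w$, then (c) gives $NC=\Phi_0$. If neither holds and $K=2$, then (d) applies, and its bound equals $\Phi_1$ by (2). Only the stated exception remains.

For Corollary 2, recall that $NC_{\rm cl}=\Phi_K$. If (12) holds, we have just shown that $C=C_{\rm cl}$. Otherwise, pass from $i=K$ to $i=K-1$ in (5), which multiplies $x_K$ by $T/v$. This adds $(T/v-1)x_K$ rounds and $w(2T/v-1)x_K$ symbols. The ratio of added symbols to added rounds is $wN/(N-T)$. When (12) fails, this ratio exceeds

$$\Phi_K=\frac{w}{1-\big(T/(N-E)\big)^K}.$$

Hence $\Phi_{K-1}>\Phi_K$, and $C>C_{\rm cl}$. ∎
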